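# Randomized Bid Multipliers and Exact Individual Welfare Guarantees in the Autobidding World

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Golrezaei, Jaillet, Liang and Mirrokni showed that in VCG auctions with machine-learned reserve prices, an autobidder with a fixed bid multiplier keeps a $1-x$ fraction of her efficient welfare. The parameter $x$ grows as her market share shrinks, so the bound is void for small advertisers. We ask which bidding strategy has the best guarantee when the risk to the bidder's return-on-ad-spend (ROAS) constraint is held fixed.

We answer this exactly for the three standard position auctions. In each case a random multiplier is optimal. The best guarantee is $e^{-x}$ in VCG and $1-x+xe^{-1/x}$ in the generalized first price (GFP) auction. In the generalized second price (GSP) auction with up to $L$ slots it is

$$\Big(\sum_{k=0}^{L-1}\frac{(-(L-k)x)^k}{k!}\,e^{(L-k)x}\Big)^{-1},$$

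which falls from $e^{-x}$ to $(1-x)^+$ as $L$ grows. All three guarantees are positive at every market share and need no separation of values. For small advertisers, GFP is exponentially better than VCG, and it is always within a factor of two of every anonymous auction that serves a lone bidder at her reserve. The best guarantee in that class is $(1+o(1))/x$, and a truthful auction attains it.

## 1. Introduction

An autobidder maximizes value subject to one ROAS constraint across many auctions. She can therefore use the surplus from cheap auctions to take ad slots from advertisers who value them more. A platform can limit this behavior by setting reserve prices from machine-learned (ML) predictions of values.

Deng et al. (2024) measured how well such reserves protect a single advertiser. Suppose every reserve is at least a $\beta$ fraction of the value, and bidder $i$ bids $\alpha>1$ times her value in parallel VCG auctions. In every outcome that meets the ROAS constraints, she keeps at least a $1-x$ fraction of her efficient welfare $\mathrm{OPT}_i$, where

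$$x=\frac{1-\beta}{\alpha-1}\cdot\frac{\mathrm{OPT}_{-i}}{\mathrm{OPT}_i}. \tag{1}$$

Here $\mathrm{OPT}_{-i}$ is the efficient welfare of her competitors. We call (1) the *pressure* on bidder $i$.

This bound is tight for the multiplier $\alpha$, but it leaves two issues. First, it gives nothing when $x\ge1$, which is the situation of a small advertiser. She can raise $\alpha$, but then risks a larger violation of her own constraint. Second, the guarantee depends on the strategy, and the strategy was not chosen to maximize it. Uniform bidding is a best response to given bids, which is a different objective. We therefore ask:

> *For a given ROAS risk, which bidding strategy has the best individual welfare guarantee? Once advertisers use that strategy, which auction protects them best?*

Our contributions are as follows.

**Comparing strategies at equal risk.** The multiplier $\alpha$ bounds how far a bidder's payments can exceed her value. In Section 3 we call a strategy $\alpha$-safe if it obeys the same bound in expectation against all competing bids. We optimize over all such strategies, including non-uniform ones tailored to the instance.

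**The optimal guarantee in VCG.** In Section 4 we show that the multiplier $1+(\alpha-1)/U$, with $U$ uniform on $(0,1]$, is $\alpha$-safe and improves $1-x$ to $e^{-x}$ (Theorem 4.1). It uses no information about the market. No safe strategy does better, and no deterministic one beats $(1-x)^+$ (Theorem 4.2).

**Impossibility result.** In Section 5 we show that no anonymous auction that serves a lone bidder at her reserve guarantees more than $2/(2x+1)$ (Theorem 5.1). A truthful lottery matches this asymptotically (Theorem 5.2). At equal risk, VCG is thus exponentially far from the best truthful auction.

**The optimal guarantees in GSP and GFP.** In Section 6 we solve both formats (Theorems 6.1 and 6.2). VCG beats GFP exactly when $x<1$. GSP is the hardest case. It leads to an extremal problem about staircases under a monotone curve, whose solution is given by Erlang's waiting-time function for the M/D/1 queue.

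### 1.1 Related Works

**Autobidding with ML advice.** Aggarwal et al. (2019), Balseiro et al. (2021) and Mehta (2022) study total welfare. The closest work is Deng et al. (2024). We use their model and benchmark, and their idea of charging a bidder's losses to her competitors' surplus. As in their examples and Mehta's, our hard instances fund competitors through uncontested auctions. Their GSP and GFP bound covers all undominated bids, but it needs separated values and is also void for small advertisers. Ours concerns the best strategy.

**Robust and randomized bidding.** Golrezaei and Sahoo (2025) study safe strategies in uniform price auctions, which meet a return constraint against all competing bids. Our notion adds an allowance and permits randomization. That randomization protects a weak player is familiar from General Lotto games (Hart 2008). Lin et al. (2025) use random bids to improve a robust guarantee from $1/2$ to $2-\sqrt2$ in repeated first price auctions with artificial currency. Fikioris et al. (2026) analyze adaptive pacing against a budgeted opponent. These last two papers concern budgets and sequential single-item auctions. Our auctions have several slots and run in parallel, so a bidder cannot react to her spend.

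**Techniques.** The equal-revenue distribution and the decomposition of a position auction into multi-unit auctions are standard. The one-step case of our staircase inequality is the known logarithmic gap between surplus and monopoly revenue (see, e.g., Kremer and Snyder 2018). We prove the general case by the calibration method of the calculus of variations.

## 2. Preliminaries

### 2.1 Position auctions with approximate reserves

There are $N$ bidders and $M$ parallel auctions. Auction $j$ has $L_j$ slots with click-through rates (CTRs) $1\ge\mu_j(1)\ge\dots\ge\mu_j(L_j)\ge0$, and $\mu_j(\ell)=0$ for $\ell>L_j$. We write $w_{j,\ell}=\mu_j(\ell)-\mu_j(\ell+1)$.

Bidder $k$ has value $v_{k,j}\ge0$ per click. She is a *candidate* in auction $j$ if $v_{k,j}>0$, and only candidates may bid. The ML advice gives each candidate a reserve $r_{k,j}\in[\beta v_{k,j},v_{k,j})$, where $\beta\in(0,1)$.

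A bid is *cleared* if it is at least its reserve. Cleared bids receive slots in decreasing order, with ties broken arbitrarily. Consider a bidder in slot $\ell$ of auction $j$ with bid $b$ and reserve $r$. Let $c_m$ be the $m$-th highest cleared bid of the others, or $0$ if there is none. She pays

$$\text{VCG: }\sum_{m\ge\ell}w_{j,m}\max\{c_m,r\},\qquad \text{GSP: }\mu_j(\ell)\max\{c_\ell,r\},\qquad \text{GFP: }\mu_j(\ell)\,b .$$

These three payments are in nondecreasing order.

### 2.2 Welfare and feasible competing bids

Let $W_k$ and $P_k$ be bidder $k$'s total value and total payment. Her *surplus* is $W_k-P_k$ and her *deficit* is $P_k-W_k$. Her ROAS constraint is $\mathbb E[P_k]\le\mathbb E[W_k]$.

Let $\ell^*_{k,j}$ be her rank by value among the candidates of auction $j$, with ties fixed arbitrarily and $\ell^*_{k,j}=\infty$ for non-candidates. Her efficient welfare is $\mathrm{OPT}_k=\sum_j\mu_j(\ell^*_{k,j})v_{k,j}$.

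We fix a bidder $i$ with $\mathrm{OPT}_i>0$ and a number $\alpha>1$, and write

$$s=\alpha-1,\qquad \mathrm{OPT}_{-i}=\sum_{k\ne i}\mathrm{OPT}_k,\qquad V_i=\sum_j\mu_j(1)v_{i,j}.$$

A *strategy* of bidder $i$ is a random bid vector $\boldsymbol b_i$. The *multiplier* $A$ is the strategy $\boldsymbol b_i=A\boldsymbol v_i$. Throughout, $U$ is uniform on $(0,1]$.

**Definition 2.1 (Feasible competing bids).** A random profile $\boldsymbol b_{-i}$, independent of $\boldsymbol b_i$, is *feasible* if the ROAS constraint of every $k\ne i$ holds under $(\boldsymbol b_i,\boldsymbol b_{-i})$. A strategy *guarantees* $\delta$ if $\mathbb E[W_i]\ge\delta\,\mathrm{OPT}_i$ for every feasible $\boldsymbol b_{-i}$.

Competitors may thus collude and may know the distribution of $\boldsymbol b_i$, but they do not see its realization.

When $v_{i,j}>0$, let $c_{j,\ell}$ be the $\ell$-th highest cleared bid of $i$'s competitors in auction $j$, or $0$ if there is none. Its normalized excess over her value is

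$$\theta_{j,\ell}=\frac1s\Big(\frac{c_{j,\ell}}{v_{i,j}}-1\Big)^+ .$$

## 3. Comparing bidding strategies at equal ROAS risk

### 3.1 Motivating Example

Consider two second price auctions with CTR 1 and reserves equal to $0.9$ times the values. The efficient outcome breaks the tie in auction 1 in favor of bidder 1.

| | Auction 1 | Auction 2 |
|---|---|---|
| bidder 1 | 1 | 0 |
| bidder 2 | 1 | 10 |

Bidder 2 earns surplus 1 in auction 2. If bidder 1 bids 2, this surplus pays for outbidding her, and she gets nothing. She also risks a deficit of 1, since bidder 2 could instead bid just under 2.

Now let bidder 1 bid 2 or 3 with equal probability. Her expected deficit is still at most 1, because she pays a price near 3 only half of the time. Beating the low bid costs bidder 2 an expected deficit of $1/2$, and beating both bids costs $3/2$. The most bidder 2 can afford is an even mix of the two. Bidder 1 keeps $1/4$ of her efficient welfare.

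**Key takeaway.** A competitor pays for every level of bid that she beats, but can push the price up to only one level at a time. Spreading a bid over several levels makes it costlier to beat at no extra risk.

### 3.2 Safe strategies and the optimal guarantee

The metric of Deng et al. (2024) discards the competing bids under which bidder $i$ violates her own constraint. As they observe, a huge multiplier then looks good only because few profiles remain. To compare strategies, we keep those profiles and bound the violation instead.

**Definition 3.1 ($\alpha$-safe strategy).** A strategy is *$\alpha$-safe* if $\mathbb E[P_i-W_i]\le(\alpha-1)V_i$ for every fixed competing profile, feasible or not.

The multiplier $\alpha$ is $\alpha$-safe in all three formats. Without knowledge of the competitors it has no better bound, since its deficit approaches $(\alpha-1)V_i$ when enough of them bid just below it.

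**Definition 3.2 (Optimal guarantee).** Fix an auction format $\mathcal A$ and $x>0$. For each instance, take the supremum of the guarantees of the $\alpha$-safe strategies. Then $G_{\mathcal A}(x)$ is the infimum of this quantity over all $\beta$ and all instances with pressure at most $x$.

**Remark 3.1.** Our set of competing profiles contains that of Deng et al., so our lower bounds also hold in their metric.

The allowance can also be self-financed. Suppose $i$ is the only candidate in some auctions and earns surplus $\sigma>0$ there. Apply our results to the remaining auctions, with $(\alpha-1)V_i=\sigma$. Her ROAS constraint then holds whatever her competitors do.

## 4. The optimal individual welfare guarantee for VCG

**Theorem 4.1 (Guarantee of the equal-revenue multiplier).** In VCG auctions with any numbers of slots and any CTRs, the multiplier $1+(\alpha-1)/U$ is $\alpha$-safe. For every feasible competing profile,

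$$\frac{\mathbb E[W_i]}{\mathrm{OPT}_i}\ \ge\ \exp\Big(-\frac{1-\beta}{\alpha-1}\cdot\frac{\mathrm{OPT}_{-i}}{\mathrm{OPT}_i}\Big).$$

The bound $1-x$ of Deng et al. (2024, Theorem 4.1) is the tangent to this bound at $x=0$. The bidder does not need to know $\beta$ or her market share. If she knows that the pressure is at most $x$, the same proof lets her cap the multiplier at $1+(\alpha-1)e^x$. Our proofs use only the distribution of her bid in each auction, so she may also redraw $U$ in every auction.

**Theorem 4.2 (Matching upper bound).** Let $\alpha>1$, $\beta\in(0,1)$ and $0<y<x$. There is an instance with two bidders, two single-slot VCG auctions and pressure $x$ in which no $\alpha$-safe strategy guarantees more than $e^{-y}$. Hence $G_{\mathrm{VCG}}(x)=e^{-x}$.

In the same instance, under any of the three payment rules, no deterministic $\alpha$-safe strategy guarantees more than $(1-y)^+$.

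The proof of Theorem 4.2 is in Appendix A.

### 4.1 Proof for Theorem 4.1

We split each auction into *layers* $(j,\ell)$ with $\ell\le L_j$. A bidder *wins* layer $(j,\ell)$ if she gets one of the top $\ell$ slots of auction $j$. Winning it is worth $w_{j,\ell}v_{k,j}$ to bidder $k$, and these amounts sum to $W_k$.

Let $I$ be the set of layers with $\ell\ge\ell^*_{i,j}$. The weights $\lambda_{j,\ell}=w_{j,\ell}v_{i,j}/\mathrm{OPT}_i$ sum to 1 over $I$. If $\mathcal E_{j,\ell}$ is the event that $i$ does not win layer $(j,\ell)$, then

$$\frac{\mathbb E[W_i]}{\mathrm{OPT}_i}\ge1-\sum_I\lambda_{j,\ell}\,\mathbb P(\mathcal E_{j,\ell}). \tag{2}$$

**Lemma 4.3 (Cost of displacing a bidder).** Suppose the pressure is at most $x$, bidder $i$ uses a multiplier $1+sX$ with $X\ge0$, and $\boldsymbol b_{-i}$ is feasible.

(a) In VCG, GSP and GFP, $\ \sum_I\lambda_{j,\ell}\,\mathbb E[X\mathbf 1_{\mathcal E_{j,\ell}}]\le x$.

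(b) In GFP, $\ \sum_I\lambda_{j,\ell}\,\mathbb E[\theta_{j,\ell}\mathbf 1_{\mathcal E_{j,\ell}}]\le x$.

*Proof.* Give each winner of layer $(j,\ell)$ a unit price. For (a), it is the larger of her reserve and the $(\ell+1)$-th highest cleared bid. For (b), it is her own bid. In either case her total payment is at least the sum of her unit prices weighted by $w_{j,\ell}$. Her unit surplus, meaning value minus unit price, is at most $1-\beta$ times her value.

Let $T_{j,\ell}$ be the total value of the competitors $k$ with $\ell^*_{k,j}\le\ell$. Then $\sum_{j,\ell}w_{j,\ell}T_{j,\ell}=\mathrm{OPT}_{-i}$. We bound the competitors' total unit surplus in a layer.

- Suppose the layer is not in $I$. Then $T_{j,\ell}$ is the sum of the $\ell$ largest competing values, and the surplus is at most $(1-\beta)T_{j,\ell}$.
- Suppose the layer is in $I$ and $i$ wins it. Then $T_{j,\ell}$ is the sum of the $\ell-1$ largest competing values, and at most $\ell-1$ competitors win. The same bound holds.
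- Suppose the layer is in $I$ and $i$ does not win it. Her bid is cleared, so exactly $\ell$ competitors win. The one with the lowest value has value at most $v_{i,j}$. That competitor's unit price is at least $b_{i,j}$ in (a), and at least $c_{j,\ell}\ge b_{i,j}$ in (b). The other $\ell-1$ have total unit surplus at most $(1-\beta)T_{j,\ell}$.

Put $Z_{j,\ell}=X$ in (a) and $Z_{j,\ell}=\theta_{j,\ell}$ in (b). Summing over layers and using feasibility,

$$0\le\sum_{k\ne i}\mathbb E[W_k-P_k]\le(1-\beta)\mathrm{OPT}_{-i}-s\,\mathrm{OPT}_i\sum_I\lambda_{j,\ell}\,\mathbb E[Z_{j,\ell}\mathbf 1_{\mathcal E_{j,\ell}}].$$

Dividing by $s\,\mathrm{OPT}_i$ proves both parts. ∎

**Lemma 4.4 (From cost to welfare).** Suppose the pressure is at most $x$. Let $Q:(0,1]\to(0,\infty)$ be nonincreasing, with $\int_q^1Q=x$. Then the multiplier $1+sQ(U)$ guarantees $q$ in all three formats.

*Proof.* The function $\Phi(u)=\int_u^1Q$ is convex and strictly decreasing. Among events $\mathcal E$ of probability $1-u$, the quantity $\mathbb E[Q(U)\mathbf 1_{\mathcal E}]$ is smallest for $\{U>u\}$, where it equals $\Phi(u)$.

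Let $u_{j,\ell}=1-\mathbb P(\mathcal E_{j,\ell})$. By Jensen's inequality and Lemma 4.3(a),

$$\Phi\Big(\sum_I\lambda_{j,\ell}u_{j,\ell}\Big)\le\sum_I\lambda_{j,\ell}\Phi(u_{j,\ell})\le x=\Phi(q).$$

So $\sum_I\lambda_{j,\ell}u_{j,\ell}\ge q$, and (2) completes the proof. ∎

*Proof of Theorem 4.1.* The welfare bound is Lemma 4.4 with $Q(u)=1/u$ and $q=e^{-x}$.

For safety, fix the competing bids and a layer with $v_{i,j}>0$. Bidder $i$ wins the layer only if $1/U\ge\theta_{j,\ell}$. Her reserve is below her value, so her deficit in the layer is then at most $s\,w_{j,\ell}v_{i,j}\theta_{j,\ell}$. Since $\theta\,\mathbb P(1/U\ge\theta)\le1$ for all $\theta\ge0$, her expected deficit in the layer is at most $s\,w_{j,\ell}v_{i,j}$. These amounts sum to $sV_i$. ∎

## 5. Impossibility result: the best guarantee is asymptotically $1/x$

Deng et al. (2024, Theorem 5.1) show that, for a fixed multiplier, no anonymous truthful auction improves on the guarantee of VCG. We now compare auctions at a fixed deficit allowance. As in their theorem, each auction has one slot with CTR 1.

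**Definition 5.1 (Admissible format).** A format maps the candidates' bids and reserves to winning probabilities and nonnegative expected payments. It is *admissible* if:

1. permuting the (bid, reserve) pairs permutes the probabilities and payments;
2. a zero bid pays nothing;
3. a sole candidate can win with certainty by paying her reserve.

Second price and first price auctions with uniform tie-breaking are admissible. Truthfulness is not required.

**Theorem 5.1.** Every admissible format $\mathcal A$ has $G_{\mathcal A}(x)\le\dfrac{2}{2x+1}$.

The idea is that competitors can copy bidder $i$. Her strategy is safe, so each copy costs at most her own allowance, and the competitors can fund about $x$ copies. By symmetry she then wins about a $1/(1+x)$ share.

To match this bound, fix an integer $m\ge4$ and define the auction $\mathrm{LOT}_m$:

1. Draw $\ell\in\{m^2,\dots,m^2+m\}$ with probability proportional to $\ell$.
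2. Pick the winner uniformly from the $\ell$ highest cleared bidders, or from all cleared bidders if there are fewer. Ties are broken uniformly.
3. Charge her the larger of her reserve and the $(\ell+1)$-th highest cleared bid, taken as 0 if there is none.

**Theorem 5.2.** $\mathrm{LOT}_m$ is admissible and truthful for quasi-linear bidders, and

$$G_{\mathrm{LOT}_m}(x)\ge\frac{1-3/m}{x+m^2+1/(\alpha-1)}.$$

Taking $m=\lceil x^{1/3}\rceil$ shows that, for fixed $\alpha$ and $x\to\infty$, the best guarantee of an admissible format is $(1-O(x^{-1/3}))/x$.

In VCG, one competitor can displace bidder $i$ while paying only $i$'s bid. In the lottery, many competitors must outbid her at once, and they set one another's prices. The lottery gives up much total welfare, so its role is to show that Theorem 5.1 is asymptotically tight. Both theorems are proved in Appendix B.

## 6. Extensions: optimal individual welfare guarantees for GSP and GFP

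In GFP a bidder pays for her high bids even when nobody competes, which rules out heavy tails. In exchange, a competitor pays her full bid each time she wins.

**Theorem 6.1 (GFP).** For all $\alpha>1$ and $x>0$,

$$G_{\mathrm{GFP}}(x)=1-x+xe^{-1/x}.$$

For any numbers of slots and any CTRs, this is guaranteed by the $\alpha$-safe multiplier

$$1+(\alpha-1)\,a\,(1-p_0/U)^+,\qquad p_0=e^{-1/x},\quad a=(1-p_0-p_0/x)^{-1}.$$

The upper bound holds for each fixed $\beta$, with two bidders and single slots.

GSP combines the drawbacks of the other two formats. The competitor who takes the last slot from bidder $i$ may pay only $i$'s bid, as in VCG. But competitors can also place $L$ bids at different heights, so that $i$ pays close to her own bid, as in GFP.

For $x>0$, let $f_x(t)=0$ for $t<0$, and

$$f_x(t)=\sum_{k=0}^{\lfloor t/x\rfloor}\frac{(kx-t)^k}{k!}\,e^{t-kx}\qquad(t\ge0). \tag{3}$$

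For $x<1$, the function $(1-x)f_x$ is the waiting-time distribution of Erlang (1909) for a queue with Poisson arrivals of rate 1 and service time $x$. We do not use this fact.

**Theorem 6.2 (GSP).** For GSP auctions with at most $L$ slots each, and all $\alpha>1$ and $x>0$,

$$G_{\mathrm{GSP},L}(x)=\frac1{f_x(Lx)}.$$

For every $\beta$ and all CTRs, this is guaranteed by an $\alpha$-safe multiplier that depends only on $\alpha$, $x$ and $L$. The guarantee equals $e^{-x}$ at $L=1$ and decreases strictly to $(1-x)^+$ as $L\to\infty$.

For $L\ge2$, our matching instances take $\beta$ close to 1. The formula is therefore the best bound in terms of the pressure. We do not claim that it is tight for each fixed $\beta$.

The proof rests on the following inequality. For a nonincreasing $R:(0,1]\to[0,\infty)$, let

$$S_L(R)=\sup_{0=u_0<u_1\le\dots\le u_L\le1}\ \sum_{\ell=1}^L(u_\ell-u_{\ell-1})R(u_\ell)$$

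be the largest area of an $L$-step staircase under $R$. If bidder $i$ overbids by $R(U)$, then $S_L(R)$ measures her worst-case deficit. The integral $\int_q^1R$ measures the cost of reducing her winning probability to $q$.

**Lemma 6.3 (Sharp staircase inequality).** Let $q=1/f_x(Lx)$. Every nonincreasing $R\ge0$ satisfies

$$\int_q^1R(u)\,du\le x\,S_L(R).$$

Equality holds for the continuous, positive, nonincreasing function $Q_0$ defined by

$$Q_0\big(qf_x(t)\big)=f_x(Lx-t)\quad(0\le t\le Lx),\qquad Q_0(u)=f_x(Lx)\quad(u\le q).$$

The optimal GSP multiplier is $1+(\alpha-1)Q_0(U)/S_L(Q_0)$. We can now rank the three formats.

**Corollary 6.4.**

(a) $G_{\mathrm{VCG}}(x)>G_{\mathrm{GFP}}(x)$ for $x<1$, and the reverse holds for $x>1$. Both equal $1/e$ at $x=1$.

(b) $G_{\mathrm{GSP},L}(x)<G_{\mathrm{VCG}}(x)$ for all $x>0$ and $L\ge2$.

(c) $G_{\mathrm{GFP}}(x)\ge1/(2x+1)$. So at every pressure, GFP is within a factor of two of every admissible format.

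The proofs for this section are in Appendix C.

## 7. Numerical comparison

The table evaluates the formulas above. All rows have the same deficit allowance.

| Strategy and format | $x=0.5$ | $x=1$ | $x=2$ | $x=5$ |
|---|---|---|---|---|
| Fixed multiplier, VCG (Deng et al. 2024) | 0.500 | 0 | 0 | 0 |
| Optimal, GSP with 4 slots | 0.502 | 0.115 | 0.001 | $2\cdot10^{-9}$ |
| Optimal, GSP with 2 slots | 0.528 | 0.214 | 0.025 | $5\cdot10^{-5}$ |
| Optimal, VCG | 0.607 | 0.368 | 0.135 | 0.007 |
| Optimal, GFP | 0.568 | 0.368 | 0.213 | 0.094 |

With deterministic strategies, all three formats have the same optimal guarantee $(1-x)^+$. This follows from (2), Lemma 4.3(a) with $X=1$, and Theorem 4.2. The formats differ only once the bidder randomizes.

---

# Appendices

## A. Additional materials for Section 4

### A.1 Outbidding a random bid

For a random variable $Y\ge0$, define $R(u)=\sup\{c\ge0:\mathbb P(Y\ge c)\ge u\}$ for $u\in(0,1]$. Then $R$ is nonincreasing, $R(U)$ has the law of $Y$, and $\mathbb P(Y\ge R(u))\ge u\ge\mathbb P(Y>R(u))$.

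**Lemma A.1.** Let $u\in(0,1)$ and $\varepsilon>0$. There is a random variable $C$, independent of $Y$ and with at most two values in $(0,R(u)+\varepsilon]$, such that $\mathbb P(C=Y)=0$, $\ \mathbb P(Y>C)\le u$, and

$$\mathbb E[Y\mathbf 1_{Y<C}]\le\int_u^1R+\varepsilon,\qquad \mathbb E[C\mathbf 1_{Y<C}]\le(1-u)R(u)+\varepsilon.$$

*Proof.* Let $\rho=R(u)$. If $\rho=0$, take for $C$ a point of $(0,\varepsilon]$ that is not an atom of $Y$.

Otherwise, choose positive non-atoms $c^-<\rho<c^+$ within $\varepsilon$ of $\rho$. Since $\mathbb P(Y>c^-)\ge u\ge\mathbb P(Y>c^+)$, some mixture $C$ of the two has $\mathbb P(Y>C)=u$. The second bound follows at once.

For the first bound, note that $(Y-\rho)\mathbf 1_{Y<C}\le\varepsilon-(\rho-Y)^+$ pointwise. Hence

$$\mathbb E[Y\mathbf 1_{Y<C}]\le\rho(1-u)-\mathbb E(\rho-Y)^++\varepsilon=\int_u^1R+\varepsilon.\qquad ∎$$

### A.2 The hard instance

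Auction 1 has $L$ slots and auction 2 has one. All CTRs are 1, and every reserve is $\beta$ times the value.

| | Auction 1 | Auction 2 |
|---|---|---|
| $L-1$ incumbents | $K$ | 0 |
| bidder $i$ | 1 | 0 |
| rival 1 | $1-\varepsilon$ | $\gamma$ |
| rivals $2,\dots,L$ | $1-\varepsilon$ | 0 |

For $K>1$ we have $\mathrm{OPT}_i=V_i=1$ and $\mathrm{OPT}_{-i}=(L-1)K+\gamma$.

**Proposition A.2.** Let $0<y<x$ and $q\in(0,1)$. Suppose that $\int_q^1R\le y\,S_L(R)$ for every nonincreasing $R\ge0$. Then the parameters can be chosen so that the pressure is $x$ and, under GSP, no $\alpha$-safe strategy guarantees more than $q$. If $L=1$, any $\beta\in(0,1)$ can be used.

*Proof.* Set $\varepsilon=\min\{1/2,\ s(x-y)/3\}$ and $K=2+s/q$. Choose $\beta$ with $(1-\beta)(L-1)K\le\varepsilon$, and then choose $\gamma$ so that the pressure is $x$. By bidding her reserve in auction 2, rival 1 earns surplus

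$$(1-\beta)\gamma\ge sx-\varepsilon\ge sy+2\varepsilon. \tag{4}$$

Fix an $\alpha$-safe strategy. Let $Y=(b_{i,1}-1)^+$, and define $R$ as in Section A.1.

*Step 1: $S_L(R)\le s$.* Take $0<u_1\le\dots\le u_L\le1$ and $0<\eta<1-\beta$. Let the incumbents bid 0, and let rival $\ell$ bid $1+R(u_\ell)-\eta$. These $L$ rival bids are cleared.

Whenever $i$ wins a slot she pays at least $1-\eta$, so her deficit is always at least $-\eta$. If $Y\ge R(u_\ell)>0$, she outbids rival $\ell$, wins a slot, and has deficit at least $R(u_\ell)-\eta$. Since $Y$ has the law of $R(U)$, her expected deficit is at least $\sum_\ell(u_\ell-u_{\ell-1})R(u_\ell)-\eta$. Safety and $\eta\to0$ give the claim.

*Step 2: the attack.* Take $C$ from Lemma A.1 with $u=q$. Step 1 gives $qR(q)\le s$, so $1+C<K$. In auction 1, let the incumbents bid $K$, rival 1 bid $1+C$, and the other rivals bid 0.

The incumbents never pay more than their value. If $Y>C$, rival 1 gets no slot. If $Y<C$, she takes the last slot and pays at most $1+Y$, and bidder $i$ gets nothing. Rival 1's expected deficit in auction 1 is therefore at most

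$$\mathbb E[Y\mathbf 1_{Y<C}]+\varepsilon\le\int_q^1R+2\varepsilon\le sy+2\varepsilon.$$

By (4) the profile is feasible, and $\mathbb E[W_i]=\mathbb P(Y>C)\le q$. ∎

### A.3 Proof for Theorem 4.2

With one slot, GSP and VCG coincide. Since $R(u)\le S_1(R)/u$, the hypothesis of Proposition A.2 holds with $L=1$ and $q=e^{-y}$. Letting $y\uparrow x$ and using Theorem 4.1 gives $G_{\mathrm{VCG}}(x)=e^{-x}$.

Under each payment rule, a deterministic safe bid is at most $\alpha$, because the rival could bid just below it. Let the rival bid $\alpha+\varepsilon$ with probability $\min\{1,y\}$, and 0 otherwise. Her expected deficit in auction 1 is at most $sy+2\varepsilon$, which (4) covers. Bidder $i$ wins with probability at most $(1-y)^+$. ∎

## B. Proofs for Section 5

### B.1 Proof of Theorem 5.1

Fix $\beta$ and $0<y<x$, and write $y=n+t$ with $n=\lfloor y\rfloor$. Choose $0<\varepsilon<1-\beta$ with $y(s+\varepsilon)\le sx$.

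In one contested auction, bidder $i$ has value 1 and each of $n+1$ rivals has value $1-\varepsilon$. All of them have reserve $\beta$. Each rival is also the sole candidate in a private auction with reserve $\beta$ times her value. We choose these values so that the first $n$ rivals earn surplus $s+\varepsilon$ there, and the last earns $t(s+\varepsilon)$. (If $t=0$, we omit her private auction.) The pressure is $y(s+\varepsilon)/s\le x$.

Fix an $\alpha$-safe strategy. In the contested auction, the first $n$ rivals draw independent bids from $i$'s distribution. The last does so with probability $t$, and bids 0 otherwise.

Consider a copying rival and fix all other bids. By anonymity, her expected payment minus her winning probability equals $i$'s expected deficit against those same bids, which is at most $s$. Her value is $1-\varepsilon$, so her expected deficit is at most $s+\varepsilon$. The profile is therefore feasible.

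By symmetry, bidder $i$ wins with probability at most

$$\frac{1-t}{n+1}+\frac t{n+2}=\frac{n+2-t}{(n+1)(n+2)}\le\frac1{y+1/2}.$$

The last step uses $(n+2-t)(n+t+\tfrac12)\le(n+\tfrac54)^2\le(n+1)(n+2)$. Now let $y\uparrow x$. ∎

### B.2 Proof of Theorem 5.2

Admissibility is immediate. For truthfulness, fix $\ell$ and the other bids. A bidder faces the threshold $\max\{r,c_\ell\}$. Below it she loses. Above it she wins with a probability that does not depend on her bid and is at least $1/\ell$, and she pays the threshold when she wins. So bidding her value is optimal.

Put $n=m^2$, $\ \nu=n+m/2$ and $w=1/((m+1)\nu)$. Then $\ell$ is drawn with probability $w\ell$. Let bidder $i$ use the multiplier $1+s\nu/U$.

*Safety.* In draw $\ell$ of auction $j$, her deficit can be positive only if $\theta_{j,\ell}>0$. There are then at least $\ell$ cleared competitors, so she wins with probability at most $\nu/(\ell\,\theta_{j,\ell})$. Her expected deficit in this draw is at most $s\nu v_{i,j}/\ell$. Averaging over $\ell$ gives $(m+1)w\,s\nu v_{i,j}=sv_{i,j}$.

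*Cost to competitors.* Let $J$ be the set of auctions that $i$ wins in the efficient outcome. In any auction and draw, the competitors' expected surplus is at most $(1-\beta)\max_kv_{k,j}$.

Suppose $j\in J$ and $\theta_{j,\ell+1}>0$. In draw $\ell$, a competitor then wins with probability at least $(\ell-1)/\ell$. She pays at least $c_{j,\ell+1}$ and has value at most $v_{i,j}$. Feasibility therefore gives

$$s\sum_{j\in J}v_{i,j}\sum_{\ell=n}^{n+m}w(\ell-1)\,\mathbb E[\theta_{j,\ell+1}]\le(1-\beta)(\mathrm{OPT}_{-i}+\mathrm{OPT}_i).$$

Let $\bar\theta$ be the average of $\mathbb E[\theta_{j,\ell}]$, where $j\in J$ has weight $v_{i,j}/\mathrm{OPT}_i$ and $\ell$ is uniform on $\{n+1,\dots,n+m\}$. The inequality implies $wm(n-1)\bar\theta\le x+1/s$.

*Welfare.* Given the competing bids, $i$ wins draw $\ell$ with probability at least

$$\frac1\ell\,\mathbb P(\nu/U>\theta_{j,\ell})\ge\frac1\ell\cdot\frac{\nu}{\nu+\theta_{j,\ell}}.$$

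Put $\tau=wm\nu=m/(m+1)$. By Jensen's inequality,

$$\frac{\mathbb E[W_i]}{\mathrm{OPT}_i}\ge\frac{\tau}{\nu+\bar\theta}\ge\frac{\tau^2(n-1)/\nu}{\tau(n-1)+x+1/s}.$$

The numerator equals $\frac{m-1}{m+1}\cdot\frac m{m+1/2}\ge1-3/m$, and $\tau(n-1)\le m^2$. ∎

## C. Proofs for Section 6

### C.1 Proof of Theorem 6.1

*Safety.* Let $X=a(1-p_0/U)^+$. Since $\int_{p_0}^1(1-p_0/u)\,du=1-p_0-p_0/x$, we have $a>0$ and $\mathbb E[X]=1$. Bidder $i$'s deficit is at most $sXV_i$, so the multiplier $1+sX$ is $\alpha$-safe.

*Lower bound.* Fix a layer in $I$ and condition on the competing bids. Write $\theta=\theta_{j,\ell}$, and let $p$ be the conditional probability of $\mathcal E_{j,\ell}$. We claim that

$$\theta p\ge a(p-p_0).$$

This is clear if $\theta\ge a$. If $\theta<a$, then $p\le\mathbb P(X\le\theta)\le p_0/(1-\theta/a)$, which rearranges to the claim.

Let $\bar p=\sum_I\lambda_{j,\ell}\mathbb P(\mathcal E_{j,\ell})$. Lemma 4.3(b) gives $a(\bar p-p_0)\le x$, so $\bar p\le p_0+x/a=x(1-p_0)$. Now apply (2).

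*Upper bound.* Fix $0<y<x$ and use the instance of Section A.3 with first price payments. Fix an $\alpha$-safe strategy, and define $Y$ and $R$ as before. Safety against a rival bid of 1 gives $\int_0^1R=\mathbb E[Y]\le s$.

For $p\in(0,1)$, take $C$ from Lemma A.1 with $u=1-p$. The bid $1+C$ holds $i$'s winning probability to at most $1-p$. It costs the rival an expected deficit of at most $pR(1-p)+2\varepsilon$.

Draw $p$ from the probability density $y/p$ on $(e^{-1/y},1)$. Then

$$\mathbb E[p]=y(1-e^{-1/y}),\qquad\mathbb E[pR(1-p)]\le y\int_0^1R\le sy.$$

The mean of a random vector in $\mathbb R^2$ lies in the convex hull of its range. So a finite mixture of values of $p$ has the same two expectations. By (4), the corresponding mixture of bids is feasible. It leaves $i$ at most $1-y+ye^{-1/y}$. Now let $y\uparrow x$. ∎

### C.2 Proof of Lemma 6.3

*Properties of $f=f_x$.* By (3), $f$ is continuous on $[0,\infty)$ and $f(0)=1$. Termwise differentiation, away from the multiples of $x$, gives the first identity below. Integration gives the second:

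$$f'(t)=f(t)-f(t-x),\qquad f(t)=1+\int_{t-x}^tf\qquad(t\ge0). \tag{5}$$

The difference $f(t)-f(t-x)$ is positive on $[0,x]$ and continuous on $[x,\infty)$. If it had a first zero $t_0>x$, then $f$ would be strictly increasing on $[0,t_0]$, which contradicts $f(t_0)=f(t_0-x)$. So $f$ is strictly increasing on $[0,\infty)$. In particular $q\in(0,1)$, and $Q_0$ is well defined, continuous, positive and nonincreasing.

*The inequality.* Put $\phi=qf$. It maps $[0,Lx]$ increasingly onto $[q,1]$ and vanishes at negative arguments. For $t\in(0,x)$ and $0\le\ell\le L$, let $u_\ell(t)=\phi(t+(\ell-1)x)$, so that $u_0(t)=0$. Substituting $u=\phi(t)$ and using (5),

$$\int_q^1R=\int_0^{Lx}\big(\phi(t)-\phi(t-x)\big)R(\phi(t))\,dt=\int_0^x\sum_{\ell=1}^L\big(u_\ell(t)-u_{\ell-1}(t)\big)R(u_\ell(t))\,dt. \tag{6}$$

The last integrand is the area of a staircase, so the integral is at most $xS_L(R)$.

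*Equality.* By (6), it suffices to show that each staircase $(u_\ell(t))_\ell$ has maximal area under $Q_0$.

Let $H(t)=f(Lx-t)$ for $t\ge0$. This function is nonincreasing and vanishes for $t>Lx$. We have $Q_0(\phi(t))=H(t)$ on $[0,Lx]$. By (5), away from the multiples of $x$,

$$H'(t)=H(t+x)-H(t). \tag{7}$$

Define $D$ on $[0,1]$ by $D=H(x)$ on $[0,q]$ and $D(\phi(t))=H(t+x)$ for $0\le t\le Lx$. Then $D$ is nonnegative and nonincreasing, and it vanishes beyond $\phi((L-1)x)$. Put

$$\psi(b)=\int_0^bD,\qquad\kappa=q\big(H(0)-H(x)\big).$$

We claim that for $0\le a\le b\le1$,

$$(b-a)Q_0(b)+\psi(a)-\psi(b)\le\kappa, \tag{8}$$

with equality when $(a,b)=(\phi(t-x),\phi(t))$ for some $t\in[0,Lx]$.

If $b\le q$, the left side is $(b-a)(H(0)-H(x))\le\kappa$.

Otherwise write $b=\phi(t)$. As a function of $a$, the left side is concave with slope $D(a)-H(t)$. If $t\ge x$, this slope vanishes at $a=\phi(t-x)$. If $t<x$, the slope is nowhere positive and $\phi(t-x)=0$. In both cases the maximum is attained at $a=\phi(t-x)$, and it equals

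$$\Gamma(t)=\big(\phi(t)-\phi(t-x)\big)H(t)+\psi(\phi(t-x))-\psi(\phi(t)).$$

We have $\Gamma(0)=\kappa$. The function $\Gamma$ is continuous on $[0,Lx]$, because the jump of $\phi(t-x)$ from $0$ to $q$ at $t=x$ changes it by $-qH(x)+\psi(q)=0$.

Away from the multiples of $x$, the two terms of $\Gamma'$ that contain $\phi'(t-x)$ cancel. By (5) and (7),

$$\Gamma'(t)=\phi'(t)\big(H(t)+H'(t)-H(t+x)\big)=0.$$

So $\Gamma\equiv\kappa$, which proves the claim.

Summing (8) over the steps of any staircase bounds its area under $Q_0$ by $L\kappa+\psi(u_L)\le L\kappa+\psi(1)$. For the staircase $(u_\ell(t))_\ell$, every step gives equality in (8). Also $\psi(u_L(t))=\psi(1)$, because $u_L(t)\ge\phi((L-1)x)$. This staircase therefore has maximal area. ∎

### C.3 Proof of Theorem 6.2

Let $q=1/f_x(Lx)$ and $Q=Q_0/S_L(Q_0)$. By Lemma 6.3, $S_L(Q)=1$ and $\int_q^1Q=x$. By Lemma 4.4, the multiplier $1+sQ(U)$ guarantees $q$.

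*Safety.* Fix the competing bids and an auction $j$ with $v_{i,j}>0$. Write $\theta_\ell=\theta_{j,\ell}$, so that $\theta_1\ge\dots\ge\theta_L$. If $i$ gets slot $\ell$, then $Q(U)\ge\theta_\ell$, and her deficit is at most $s\,\mu_j(1)v_{i,j}\theta_\ell$.

Let $u_0=0$ and $u_\ell=\mathbb P(Q(U)\ge\theta_\ell)$. Since $Q$ is continuous and nonincreasing, $\theta_\ell\le Q(u_\ell)$ whenever $u_\ell>0$. Hence

$$\mathbb E\Big[\max_{\ell\le L}\theta_\ell\mathbf 1_{Q(U)\ge\theta_\ell}\Big]=\sum_{\ell=1}^L(u_\ell-u_{\ell-1})\theta_\ell\le S_L(Q)=1.$$

Summing over auctions bounds her expected deficit by $sV_i$.

*Upper bound.* For $0<y<x$, Lemma 6.3 with $y$ in place of $x$ supplies the hypothesis of Proposition A.2. So $G_{\mathrm{GSP},L}(x)\le1/f_y(Ly)$. By (3),

$$f_y(Ly)=\sum_{k=0}^{L-1}\frac{(-(L-k)y)^k}{k!}\,e^{(L-k)y},$$

which is continuous in $y$. Now let $y\uparrow x$.

*Dependence on $L$.* The guarantee decreases strictly because $f_x$ increases strictly. By (5), a finite limit $z$ of $f_x$ must satisfy $z=1+xz$. For $x\ge1$ this is impossible, so $f_x\to\infty$. For $x<1$, (5) gives $f_x(t)\le1+xf_x(t)$, so $f_x$ is bounded and tends to $1/(1-x)$. ∎

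### C.4 Proof of Corollary 6.4

(a) Let $d(x)=G_{\mathrm{VCG}}(x)-G_{\mathrm{GFP}}(x)=(e^{-x}-1+x)-xe^{-1/x}$. The ratio

$$\frac{e^{-x}-1+x}{x^2}=\int_0^1(1-t)e^{-xt}\,dt$$

is decreasing and equals $1/e$ at $x=1$. Also $e^{-1/x}/x<1/e$ for $x\ne1$. Hence $d(x)>0$ for $x<1$. The identity $d(1/x)=-d(x)/x$ gives the remaining cases.

(b) This follows from the monotonicity in Theorem 6.2.

(c) With $z=1/x$, the inequality rearranges to $e^{-z}\ge(2-z)/(2+z)$, which is $\tanh(z/2)\le z/2$. The factor of two follows from Theorem 5.1. ∎
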